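# The Batch Query Complexity of Partial-Adaptive Submodular Maximization under General Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial-adaptive policy selects items in batches and observes their states only between batches. We determine how many batches are needed to obtain a constant fraction of the optimal fully adaptive utility, for an arbitrary nonnegative adaptive submodular function. The answer depends on the constraint. For $p$-systems with $n$ items and rank at most $k$, where $\log^2 n\le k\le n$, it is $\Theta(\log n\log k)$ for every fixed $p>1$. The lower bound holds for every constant ratio, for monotone utilities, and for computationally unbounded policies. For knapsacks, matroid intersections and $p$-extendible systems, the answer is $\Theta(\log n)$. Our upper bounds require neither monotonicity nor pointwise or policywise submodularity. With $O(\log n)$ batches we obtain the ratio $3-2\sqrt2-\epsilon$ under a knapsack constraint and $1/4-\epsilon$ under a matroid constraint. Both improve on the published guarantees of fully adaptive policies.

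## 1. Introduction

In active learning, experimental design and viral marketing, each selection reveals information that can guide later selections. When the utility function is adaptive submodular (Golovin and Krause 2011a), greedy policies use this information well under many constraints. However, they wait for an observation after every selection, and one observation may take days. It is therefore natural to select items in batches and to ask how many batches are needed. This number is the *batch query complexity*.

The known upper bounds are products of two logarithms. Esfandiari et al. (2021) use $O(\log n\log k)$ batches under a cardinality constraint $k$. Tang and Yuan (2021) use $O(\log n\log(B/c_{\min}))$ batches under a knapsack constraint with budget $B$ and minimum cost $c_{\min}$. Both bounds assume monotonicity, and the second also assumes weak policywise submodularity. The known lower bound is $\Omega(\log n)$. One logarithm pays for exhausting the items at a given scale of marginal utility, and the other pays for visiting the scales one after another.

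We ask whether the scales really must be visited in order. Consider the standard hierarchy

$$\text{matroids}\subset\text{intersections of $p$ matroids}\subset\text{$p$-extendible systems}\subset\text{$p$-systems}.$$

The last class consists of exactly the constraints on which greedy is a $1/p$-approximation for all nonnegative linear objectives (Korte and Hausmann 1978). We show that the second logarithm is necessary for this class and for none of the smaller ones. Our contributions are as follows, with $p$ and $\epsilon$ treated as constants.

- **A tight lower bound.** For every $p>1$, any constant approximation over $p$-systems requires $\Omega(\log n\log k)$ batches in expectation (Theorem 2). This is $\Omega(\log^2 n)$ when $k=n^{\Omega(1)}$. To our knowledge, it is the first super-logarithmic lower bound for adaptive submodular maximization in a setting where adaptive greedy has a constant ratio.

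- **A matching policy.** With $O(\log n\log k)$ batches we obtain the ratio $1/(p+1)-\epsilon$ for monotone utilities and $1/(2p+4)-\epsilon$ in general (Theorem 1). Further batches help little: exceeding $1/p+\epsilon$ can require $\Omega(\sqrt n)$ batches, even for monotone utilities (Theorem 3).

- **One logarithm for the smaller classes.** For a $p$-extendible system intersected with a constant number of knapsacks, $O(\log n)$ batches give a constant ratio (Theorem 4). For one knapsack, this removes both extra assumptions and the factor $\log(B/c_{\min})$ from the bound of Tang and Yuan (2021). It also raises the ratio from at most $1/10$ to $3-2\sqrt2-\epsilon\approx1/5.83$.

## 2. Related Work

For fully adaptive policies and monotone utilities, greedy achieves $1-1/e$ under a cardinality constraint and $1/(p+1)$ over a $p$-system (Golovin and Krause 2011a,b). For non-monotone utilities that are also pointwise submodular, the known ratios are $1/e$ for cardinality (Gotovos et al. 2015), $1/9$ for a knapsack (Amanatidis et al. 2020), and $(1+\sqrt{p+1})^{-2}$ for a $p$-system (Cui et al. 2021). Without pointwise submodularity, Tang (2021a,b) obtains $1/e$, $1/10$ and $1/(2p+4)$, respectively.

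Chen and Krause (2013) build batches from marginal utilities averaged over pending observations, and compare against the best batch policy. Esfandiari et al. (2021) compare against the fully adaptive optimum. Their Theorem 12 shows that a constant ratio requires $\Omega(\log n)$ batches under a cardinality constraint. Each level of our hard instance is a variant of their example, and the new ingredient is a constraint that prevents the levels from being explored together. Tang and Yuan (2021) give the first partial-adaptive policies for non-monotone utilities, but bound the number of batches only in the monotone case. Our Lemma 2 develops the elimination argument of these two papers so that it needs neither a common threshold nor monotonicity.

Our policies also use descending thresholds (Badanidiyuru and Vondrák 2014) and random selection from a residual solution, analyzed through exchange maps (Buchbinder et al. 2014, Adamczyk et al. 2016).

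A separate literature counts rounds of value queries to a deterministic function (Balkanski and Singer 2018, Quinzan et al. 2021). There, queries commit the algorithm to nothing. Here, information comes only from irrevocable selections.

## 3. Preliminaries and Problem Formulation

### 3.1. Items and States

Let $E$ be a set of $n$ items and $O$ a finite set of states. A random realization $\Phi:E\to O$ is drawn from a known prior, which may be correlated. Its restriction to $S\subseteq E$ is $\Phi_S$. A partial realization $\psi$ assigns states to a subset $\mathrm{dom}(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ extends $\psi$. We consider only partial realizations of positive probability. The utility of $S$ is $f(S,\Phi)\ge0$.

We write $S+e=S\cup\{e\}$, $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. The symbol $\log$ denotes the base-2 logarithm.

### 3.2. Policies and Problem Formulation

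In each batch, a policy irrevocably selects some items and then observes their states. Its choices may depend on private coins and on the observations from earlier batches. Its final set $S$ must always belong to a downward-closed family of *feasible* sets. We assume that all singletons are feasible. The *rank* is the largest size of a feasible set.

Let $f_{avg}(\pi)=\mathbb E f(S,\Phi)$. The concatenation $\pi@\pi'$ runs both policies on the same realization and takes the union of their selections. Fix a deterministic optimal fully adaptive policy $\pi^*$. Let $S^*$ be its random output, let $S^*_{<o}$ be the items it selects before $o$, and let $\mathrm{OPT}=f_{avg}(\pi^*)$.

**Definition 1.** A downward-closed family $\mathcal I$ is a *$p$-system* if $|J|\le p|I|$ whenever $I$ is a maximal feasible subset of some set $U$ and $J\subseteq U$ is feasible. It is *$p$-extendible* (Mestre 2006) if, whenever $A\subseteq B\in\mathcal I$ and $A+e\in\mathcal I$, one can make $B+e$ feasible by deleting at most $p$ items of $B\setminus A$.

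A *knapsack constraint* has the normalized form $\sum_{e\in S}c(e)\le1$, with $c(e)\in[0,1]$.

### 3.3. Adaptive Submodularity and Adaptive Monotonicity

For $S\supseteq\mathrm{dom}(\psi)$, define

$$\Delta(e\mid S,\psi)=\mathbb E[f(S+e,\Phi)-f(S,\Phi)\mid\Phi\sim\psi],\qquad \Delta(e\mid\psi)=\Delta(e\mid\mathrm{dom}(\psi),\psi).$$

We call $\Delta(e\mid\psi)$ the *marginal* of $e$ and $\Delta(e\mid S,\psi)$ its *forecast*. As in Tang and Yuan (2021), our policies have oracle access to forecasts. Let $M=\max_e\Delta(e\mid\emptyset)^+\le\mathrm{OPT}$.

**Definition 2.** The function $f$ is *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ for all $\psi\subseteq\psi'$ and $e\notin\mathrm{dom}(\psi')$. It is *adaptive monotone* if all marginals are nonnegative.

We assume adaptive submodularity throughout. Given a policy's coins and its observations $\psi$, the law of $\Phi$ is the prior conditioned on $\psi$. Thus each selection contributes its forecast in expectation. Equivalently, it contributes its marginal given the states of all earlier selections.

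**Lemma 1.**

(a) $\Delta(e\mid S,\psi)=\mathbb E[\Delta(e\mid\Phi_S)\mid\Phi\sim\psi]$. Moreover, $\Delta(e\mid\psi)^+$ is nonincreasing in $\psi$, and $\Delta(e\mid S,\psi)^+$ is nonincreasing in $S$.

(b) $\sum_e\Delta(e\mid\psi)^-\le\mathbb E[f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi]$.

(c) If $\pi$ outputs $S$, then

$$f_{avg}(\pi@\pi^*)-f_{avg}(\pi)=\mathbb E\sum_{o\in S^*}\Delta(o\mid\Phi_{S\cup S^*_{<o}})\le\mathbb E\sum_{o\in S^*}\Delta(o\mid\Phi_S)^+.$$

*Proof:* Part (a) follows from the tower rule, adaptive submodularity, and the fact that selected items have marginal zero. For (b), add all items of negative marginal one at a time. Each contributes at most $\Delta(e\mid\psi)$ in expectation, and the final utility is nonnegative. For (c), sum the contributions of the selections of $\pi^*$ and apply (a). $\square$

## 4. $p$-System Constraint

### 4.1. Algorithm Design

Let the rank be at most $k\le n$, and let $0<\epsilon\le1/4$. If $M=0$, the empty set is optimal. Otherwise set

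$$P=\lceil\log_{1+\epsilon}(k/\epsilon)\rceil,\qquad R=\lceil2\epsilon^{-1}\ln(nP/\epsilon)\rceil,\qquad\tau_i=M(1+\epsilon)^{-i}.$$

Set $q=1$ in the monotone case and $q=1/2$ in general. An item $e$ is *open* if it has not been considered and $S+e$ is feasible.

> **Algorithm 1: Partial-Adaptive Threshold Policy $\pi^s$**
>
> Start with $S=\emptyset$ and $\psi=\emptyset$. In each phase $i=1,\dots,P$, repeat the following $R$ times.
>
> 1. While some open item $e$ has $\Delta(e\mid S,\psi)\ge\tau_i$, *consider* it: add it to $S$ with probability $q$, and otherwise discard it permanently.
> 2. End the batch and observe $\psi=\Phi_S$.

### 4.2. Performance Analysis

**Theorem 1.** *Over a $p$-system, $\pi^s$ uses $O(\epsilon^{-2}\log(n/\epsilon)\log(k/\epsilon))$ batches on every run and achieves the ratio $1/(2p+4)-O(\epsilon)$. If $f$ is adaptive monotone, the ratio is $1/(p+1)-O(\epsilon)$.*

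We first show that an item's average forecast over a phase nearly bounds its realized marginal at the end of the phase. Section 5 uses the same lemma.

Consider any policy with $P$ phases of $R$ batches, where $R$ is defined from $P$ as above. Let $S_t$ be its set after batch $t$, and put

$$X_t(e)=\Delta(e\mid\Phi_{S_t}),\qquad Y_t(e)=\Delta(e\mid S_t,\Phi_{S_{t-1}}),$$

$$\xi_i(e)=\Big(X_{iR}(e)-\frac{1+\epsilon}{R}\sum_{t\text{ in phase }i}Y_t(e)^+\Big)^+.$$

**Lemma 2.** *If such a policy $\pi$ selects only items with positive forecast, then*

$$\mathbb E\sum_{i=1}^P\sum_{e\in E}\xi_i(e)\le\epsilon\,(f_{avg}(\pi)+M).$$

*Proof:* Let $\mathcal H_t$ be generated by all the coins and the observations of the first $t$ batches. Then $S_t$ is $\mathcal H_{t-1}$-measurable and $Y_t(e)=\mathbb E[X_t(e)\mid\mathcal H_{t-1}]$.

Fix an item $e$ and a phase $i$. Define

$$\mu_t=\mathbb E[X_t(e)^+\mid\mathcal H_{t-1}],\qquad Z=\prod_{t\text{ in phase }i}\frac{X_t(e)^+}{\mu_t},$$

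with $0/0=0$. Since $\mathbb EZ\le1$, the event $Z>(1+\epsilon)^R$ has probability at most $(1+\epsilon)^{-R}\le\epsilon/(nP)$. On this event we use $\xi_i(e)\le M$, which contributes at most $\epsilon M$ over all items and phases. Outside it, the monotonicity of $X_t(e)^+$ and the AM–GM inequality give

$$X_{iR}(e)^+\le\Big(\prod_tX_t(e)^+\Big)^{1/R}\le\frac{1+\epsilon}{R}\sum_t\mu_t.\tag{1}$$

It remains to replace $\mu_t$ by $Y_t(e)^+$. Let $\nu_t(e)=\mathbf 1\{X_{t-1}(e)>0\}\,X_t(e)^-$. Since $\mu_t=0$ when $X_{t-1}(e)\le0$, we always have

$$\mu_t\le Y_t(e)^++\mathbb E[\nu_t(e)\mid\mathcal H_{t-1}].$$

If $\nu_t(e)>0$, then $e\notin S_t$ and all its later forecasts are negative. So $e$ is never selected, and its marginal can only decrease. Hence $\nu_t(e)>0$ for at most one $t$, and $\sum_{t=1}^{PR}\nu_t(e)\le X_{PR}(e)^-$.

Lemma 1(b) now gives $\mathbb E\sum_{e,t}\nu_t(e)\le f_{avg}(\pi)$. The replacement in (1) therefore costs at most $(1+\epsilon)f_{avg}(\pi)/R\le\epsilon f_{avg}(\pi)$ in total. $\square$

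*Proof of Theorem 1:* The number of batches is $PR$. Give the price $\tau_i$ to each item that ceases to be open in phase $i$. Such an item is selected, discarded, or *blocked* by the constraint. Let $V$ and $V'$ be the total prices of the selected and discarded items. Then $f_{avg}(\pi^s)\ge\mathbb EV$. Each consideration uses a fresh coin, so $\mathbb EV'=(1/q-1)\mathbb EV$.

Let $\xi(e)=\sum_i\xi_i(e)$. If $e$ is open at the end of phase $i$, then $Y_t(e)<\tau_i$ throughout that phase. Hence

$$X_{PR}(e)^+\le(1+\epsilon)\tau_i+\xi(e).$$

This also holds for $i=0$. So an item of price $\tau_i$ has $X_{PR}(e)^+\le(1+\epsilon)^2\tau_i+\xi(e)$.

Let $B_i$ be the items of $S^*$ blocked in the first $i$ phases. The set $S_{iR}$ is a maximal feasible subset of $S_{iR}\cup B_i$, so $|B_i|\le p|S_{iR}|$. Since prices decrease, summation by parts shows that the blocked items of $S^*$ have total price at most $pV$. At most $k$ items of $S^*$ remain open at the end, and $k\tau_P\le\epsilon M$. By Lemmas 1(c) and 2,

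$$f_{avg}(\pi^s@\pi^*)\le(1+\epsilon)^2(p+1/q)f_{avg}(\pi^s)+O(\epsilon)\mathrm{OPT}.\tag{2}$$

In the monotone case, the left side is at least $\mathrm{OPT}$.

In general, we use Lemma 1 of Tang (2021b): if $\pi$ and $\pi'$ select from fixed disjoint sets, then $f_{avg}(\pi^*@\pi)+f_{avg}(\pi^*@\pi')\ge f_{avg}(\pi^*)$. Toss one fair coin per item in advance, and apply this to the runs with these coins and with their complements. The left side of (2) is then at least $\mathrm{OPT}/2$. $\square$

### 4.3. Bounding the Batch Query Complexity from Below

We now prove our main result.

**Theorem 2.** *Fix $p>1$ and $\gamma\in(0,1]$. For all sufficiently large $n$ and all $\log^2n\le k\le n$, there are a $p$-system with at most $n$ items and rank at most $k$, and an adaptive monotone, adaptive submodular utility, such that every policy with $f_{avg}(\pi)\ge\gamma\,\mathrm{OPT}$ uses $\Omega(\log n\log k)$ batches in expectation.*

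The instance has $\Theta(\log k)$ levels of equal total value. Profiting from a level requires learning a hidden string, which takes $\Omega(\log n)$ batches. Higher levels use more items, each of smaller marginal. Once a level's string is known, the policy can choose higher-level items that do not conflict with it. If it chooses many of them earlier, they almost certainly do conflict. The main difficulty is to make this interference strong while keeping $p$ close to $1$.

**Parameters.** The following constants depend only on $p$ and $\gamma$:

$$m=\lceil6/\gamma\rceil,\quad\ell=1+\Big\lceil\frac{m+3}{p-1}\Big\rceil,\quad\sigma=\frac1{320m},\quad C=4(2/\sigma)^\ell,\quad K=2\ell C/\sigma.$$

Let $D=4\lfloor(\log n)/8\rfloor$, $k_j=mDK^j$ and $q_j=K^{-j}$. Let $L$ be the largest integer with

$$2k_L\le\min\{k,\,2^{D/(4\ell)}\}.$$

Since $D\le\sqrt k$ and $k\le n$, we have $L=\Omega(\log k)$. We will use

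$$q_jk_j=mD,\qquad\sum_{i\le j}k_i\le2k_j,\qquad mC\sum_{i<j}k_i\le k_j.\tag{3}$$

**Items, states and utility.** Level $j\in\{1,\dots,L\}$ has $2k_j$ *slots*. It has one item for each slot and each *label* $x\in\{0,1\}^D$. There are at most $4k_L2^D\le n$ items.

Each level has a uniformly random hidden string $w_j\in\{0,1\}^D$. Each item of level $j$ is *active* with probability $q_j$. All these choices are independent. An inactive item has state $\bot$. The state of an active item is the length of the longest common prefix of its label and $w_j$.

The utility of $S$ is the sum of two counts:

- the number of pairs $(j,l)$ with $l<D$ such that $S$ has a level-$j$ item in state $l$;
- the number of items of $S$ in state $D$.

**Blocks.** For each $j<j'$ and each label $x$, we define a family $\mathcal B(j,j',x)$ of $Ck_j$ disjoint *blocks*. Each block consists of $\ell$ slots of level $j'$.

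Split the slots of level $j'$ into $Ck_j$ cells of equal size $s=2K^{j'-j}/C\ge2\ell/\sigma$. Let $\mathbb F$ be the field of order $2^{D/4}\ge(2k_L)^\ell$, and index the cells by distinct elements $c\in\mathbb F$. For each cell, fix a map from $\mathbb F$ onto the $\ell$-subsets of the cell whose preimage sizes differ by at most one. Read the last $D/2$ bits of $x$ as a pair $(x',x'')\in\mathbb F^2$. The block in cell $c$ is the image of $x'c+x''$.

**The constraint.** A set $S$ *fills* a block if it has an item in every slot of the block. A label is *heavy* at level $j$ if at least $k_j/m$ level-$j$ items of $S$ carry it. The set $S$ is feasible if both of the following hold.

- **(C1)** It has at most one item per slot and at most $k_j$ items of each level $j$.
- **(C2)** If $x$ is heavy at level $j$, then for every $j'>j$ it fills at most $k_j$ blocks of $\mathcal B(j,j',x)$.

This family is downward closed and has rank at most $2k_L\le k$. A feasible set has at most $m$ heavy labels per level.

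**Lemma 3.** *The feasible sets form a $p$-system.*

*Proof:* Let $I$ be a maximal feasible subset of $U$, and let $J\subseteq U$ be feasible. Condition (C1) defines a laminar matroid. At most $|I|$ items of $J$ lie in the span of $I$ in this matroid. For every other $e\in J$, the set $I+e$ violates (C2) for some triple $(j,j',x)$. Fix one such triple for each $e$. Since $I$ is feasible, $e$ has level $j$ or $j'$.

*Items whose level is the index $j$ of their triple.* Take the largest such $j$. The set $I$ already fills more than $k_j$ disjoint blocks, so $|I|\ge\ell k_j$. By (3), there are at most $2k_j\le2|I|/\ell$ items of this kind.

*Items whose level is the index $j'$ of their triple.* Fix $j'$, and let $I'$ be the level-$j'$ part of $I$. Let $j$ be the largest first index among the triples of these items. Adding one item fills at most one new block of a family, so $I$ fills $k_j$ disjoint blocks in level $j'$. Thus $|I'|\ge\ell k_j$.

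Each of these items occupies the only empty slot of a block in some $\mathcal B(i,j',x)$, where $i\le j$ and $x$ is heavy in $I$ at level $i$. Distinct items of $J$ occupy distinct slots, so they correspond to distinct blocks. By (3), the families with $i<j$ have at most $k_j\le|I'|/\ell$ blocks in total. There are at most $m$ families with $i=j$, and each has at most $|I'|/(\ell-1)$ blocks with exactly one empty slot. So level $j'$ contributes at most $(m+1)|I'|/(\ell-1)$ items.

Summing over $j'$ and adding the other two counts gives

$$|J|\le\Big(1+\frac{m+3}{\ell-1}\Big)|I|\le p|I|.\qquad\square$$

Observing an active level-$j$ item in state $l$ reveals exactly the first $\min\{l+1,D\}$ bits of $w_j$. Therefore, after any history, $w_j$ is uniform among the strings that extend a *known prefix*. The activity of unselected items remains independent of the history and of the hidden strings.

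**Lemma 4.** *The utility is adaptive monotone and adaptive submodular, and $\mathrm{OPT}=LmD$.*

*Proof:* Consider an unselected level-$j$ item with label $x$. Suppose some observed level-$j$ item has a state $l<D$ and a label that agrees with $x$ on the first $l+1$ bits. Then the new item is either inactive or in state $l$, so its marginal is $0$. Otherwise, the new item adds exactly $1$ whenever it is active, so its marginal is $q_j$. The first condition persists under further observations, which proves both properties.

These marginals give $\mathrm{OPT}\le\sum_jq_jk_j=LmD$. To attain this value, process the levels in increasing order. On reaching level $j$, exclude one slot from each level-$j$ block that belongs to a heavy label of a lower level. By (3), at least $k_j$ slots remain. Use $k_j$ of them one at a time, always choosing a label that extends the known prefix of $w_j$. The result is feasible, and every selection has marginal $q_j$. $\square$

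**Lemma 5.** *Let $j<j'$, and let $T$ contain at least a $\sigma$ fraction of the slots of level $j'$. If the last $D/2$ bits of $x$ are uniform, then with probability at least $1-2/k_j$ the set $T$ contains more than $k_j$ blocks of $\mathcal B(j,j',x)$.*

*Proof:* Suppose $T$ has $T_c$ slots in cell $c$. It contains the block of that cell with probability at least

$$\frac12\binom{T_c}{\ell}\Big/\binom s\ell\ge\frac12\Big(\frac{(T_c-\ell)^+}{s}\Big)^\ell.$$

By convexity and $\ell/s\le\sigma/2$, the expected number $\mu$ of contained blocks is at least $\frac12Ck_j(\sigma/2)^\ell=2k_j$. The values $x'c+x''$ are pairwise independent, so the variance is at most $\mu$. Chebyshev's inequality bounds the failure probability by $4/\mu\le2/k_j$. $\square$

Fix a policy, and let $r$ be its random number of batches. For each level define two times, which are infinite if the event never occurs:

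- $\alpha_j$ is the first batch after which at least a $\sigma$ fraction of the level-$j$ slots are occupied;
- $\beta_j$ is the first batch after whose observation more than $D/2$ bits of $w_j$ are known.

Put $u=\lfloor D/(32\ln(160m))\rfloor=\Omega(\log n)$.

**Lemma 6.** *With probability at least $1-\exp(-D/16)$, either $\beta_j=\infty$ or $\alpha_j+u\le\beta_j$.*

*Proof:* Suppose batch $t$ has $b_t$ items of level $j$ and lengthens the known prefix by $i_t$. For $i\ge1$, the event $i_t\ge i$ requires an active item whose label matches the next $i-1$ unknown bits. Given the past and the choice of the batch, this has probability at most $q_jb_t2^{1-i}$. The conditional expectation of $2^{i_t/2}$ is therefore at most

$$1+q_jb_t\sum_{i\ge1}2^{1-i/2}\le1+5q_jb_t.$$

Whether $t<\alpha_j+u$ is determined before batch $t$ is observed. Hence

$$Z=\prod_{t\le r,\ t<\alpha_j+u}\frac{2^{i_t/2}}{1+5q_jb_t}$$

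has expectation at most $1$.

The batches before $\alpha_j$ satisfy $\sum q_jb_t\le2\sigma mD=D/160$. Their denominators multiply to at most $\exp(D/32)$. At most $u$ other batches appear in $Z$, and they satisfy $\sum q_jb_t\le mD$. Since $1+5y\le160m\exp(y/(32m))$, their denominators multiply to at most

$$(160m)^u\exp(D/32)\le\exp(D/16).$$

If $\beta_j$ is finite and smaller than $\alpha_j+u$, then $Z\ge2^{D/4}\exp(-3D/32)\ge\exp(D/16)$. Markov's inequality completes the proof. $\square$

*Proof of Theorem 2:* Say that level $j$ is *won* if $w_j$ is heavy at level $j$ in the final set. States smaller than $D$ contribute at most $D$ to the utility of the level. Each selected item with label $w_j$ contributes $q_j$ in expectation. There are at most $k_j$ such items, and fewer than $k_j/m$ unless the level is won. Thus

$$f_{avg}(\pi)\le\sum_{j=1}^L\big(2D+mD\Pr[j\text{ is won}]\big).\tag{4}$$

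Let $\omega_j=\min\{r+1,\ \min_{j'>j}\alpha_{j'}\}$. Call level $j$ *regular* if $\alpha_j+u\le\beta_j<\omega_j$. If $j<j'$ are both regular, then $\beta_j<\alpha_{j'}$. So the intervals $[\alpha_j,\beta_j]$ of regular levels are disjoint subintervals of $[1,r]$, and there are at most $r/u$ regular levels.

We next bound the probability that $j$ is won and $\beta_j\ge\omega_j$. Condition on the history at the moment when batch $\omega_j$ has been chosen but not observed, or when the policy stops if $\omega_j=r+1$. This history determines whether $\beta_j\ge\omega_j$. If so, the last $D/2$ bits of $w_j$ are still uniform, and there are two cases.

- If $\omega_j\le r$, a $\sigma$ fraction of the slots of some level $j'>j$ is occupied. By Lemma 5, with probability at least $1-2/k_j$ more than $k_j$ blocks of $\mathcal B(j,j',w_j)$ are filled. Then (C2) prevents $w_j$ from being heavy in the final set.
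- If $\omega_j=r+1$, the final set is fixed. The string $w_j$ is one of its heavy labels with probability at most $m2^{-D/2}$.

Together with Lemma 6, this gives, for large $n$,

$$\Pr[j\text{ is won but not regular}]\le\exp(-D/16)+2/k_j+m2^{-D/2}\le1/m.$$

By (4) and Lemma 4,

$$\frac{f_{avg}(\pi)}{\mathrm{OPT}}\le\frac3m+\frac{\mathbb Er}{uL}\le\frac\gamma2+\frac{\mathbb Er}{uL}.$$

The ratio $\gamma$ therefore requires $\mathbb Er\ge\gamma uL/2=\Omega(\log n\log k)$. $\square$

*Remark:* The usual extra assumptions do not avoid this bound. The utility is a coverage function for each realization, so it is pointwise submodular. After any history, a feasible continuation gains at most $\sum_jq_jk_j=\mathrm{OPT}$ in expectation. This is the weak policywise submodularity of Tang and Yuan (2021), stated for our constraint.

### 4.4. Larger Ratios Require Polynomially Many Batches

**Theorem 3.** *Fix $p>1$ and $\epsilon>0$. There are adaptive monotone, adaptive submodular instances over $p$-systems on which any policy with ratio greater than $1/p+\epsilon$ uses $\Omega(\sqrt n)$ batches on some run.*

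*Proof:* Take a large integer $h$, and let $N=\lceil4h/\epsilon\rceil$. Let $a_1=1$, and let $a_2,\dots,a_{h+1}$ be independent and uniform in $\{1,\dots,N\}$. There are two kinds of items, $O(h^2)$ in total.

- Each stage $i\le h$ has $N$ *tests*. Test $a_i$ of stage $i$ has state $a_{i+1}$, and the others have state $\bot$.
- There are $N$ *groups* of $\lfloor ph\rfloor$ items. Every group item has state $a_{h+1}$.

Call group $a_{h+1}$ *good*. The utility is the number of selected items of the good group, plus $1$ if any item of another group is selected. Tests have marginal $0$. An unselected group item has marginal $1$, unless both it and some observed group item lie outside the good group. That condition is determined by the observations, and it makes the marginal $0$. So the utility is adaptive monotone and adaptive submodular.

A set is feasible if it has at most one test per stage, and its group items either number at most $h$ or all lie in one group. If $U$ has $g$ group items, a maximal feasible subset has at least $\min\{g,h\}$ of them, and any feasible subset has at most $\min\{g,ph\}$. The tests form a partition matroid, so this is a $p$-system. Following the tests in order gives $\mathrm{OPT}\ge\lfloor ph\rfloor$.

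Consider a policy with at most $h$ batches. Its utility exceeds $h$ only if its first group item is good. Call a stage-$i$ test *premature* if it is selected before batch $i$. Simulate the policy up to its first group item, answering $\bot$ to every premature test. In the simulation, batch $t$ depends only on the coins and $a_1,\dots,a_t$. Each premature answer is thus wrong with probability $1/N$, and the first group item is good with probability at most $1/N$. The simulation agrees with the real run unless some answer is wrong. So the ratio is at most $h/\lfloor ph\rfloor+(h+1)/N\le1/p+\epsilon$. $\square$

## 5. Knapsack, Matroid and Extendible Constraints

Now suppose that the feasible sets are the members of a family $\mathcal I$ that satisfy $d\ge0$ knapsack constraints $c_1,\dots,c_d$. We treat two cases, and in each define a polytope $\mathcal P(S)\subseteq[0,1]^{E\setminus S}$ for $S\in\mathcal I$.

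- If $\mathcal I$ is an intersection of $p\ge0$ matroids, let $\kappa=p+d$. Let $\mathcal P(S)$ be the intersection of their independence polytopes after contracting $S$.
- If $\mathcal I$ is $p$-extendible, let $\kappa=p^2+d$. Let $\mathcal P(S)$ be the convex hull of $\{\mathbf 1_J:J\subseteq E\setminus S,\ S\cup J\in\mathcal I\}$.

We assume $\kappa\ge1$ and $0<\epsilon\le1/(4\kappa)$. Constants in $O(\cdot)$ may depend on $\kappa$.

### 5.1. Algorithm Design

The policy spends a small part of its remaining capacity in every batch, on all scales at once. Given $a\in(0,1)$, let

$$T=\ln(1/a),\quad P=\lfloor T/\epsilon\rfloor,\quad R=\lceil2\epsilon^{-1}\ln(nP/\epsilon)\rceil,\quad\delta=\frac{\epsilon}{nR},$$

where $\epsilon$ is small enough that $P\ge1$. We first define an auxiliary policy whose last item may overflow a knapsack.

> **Algorithm 2: Partial-Adaptive Residual Policy $\pi^+$**
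>
> Start with $S=\emptyset$ and $\psi=\emptyset$. Run $P$ phases of $R$ batches. In each batch, perform the following step $n$ times and then observe $\psi=\Phi_S$.
>
> 1. If $S$ violates a knapsack constraint, do nothing.
> 2. Otherwise, maximize $\sum_ez(e)\Delta(e\mid S,\psi)$ over vectors $z\in\mathcal P(S)$ that are supported on items of positive forecast and satisfy $c_l\cdot z\le1-c_l(S)$ for all $l$. Select at most one item, choosing $e$ with probability $\delta z(e)$.

Every selection keeps $S$ in $\mathcal I$. Let $\pi^-$ be the feasible policy that follows $\pi^+$ but stops instead of selecting an overflowing item. The final policy $\pi^r$ runs $\pi^-$ with probability $1/(2-a^d)$. Otherwise it selects the singleton of largest expected utility.

For matroids and knapsacks, the linear programs can be solved in polynomial time. For general extendible systems we make no claim about running time.

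### 5.2. Performance Analysis

**Theorem 4.** *For $a\in[1/2,1)$, the policy $\pi^r$ uses $O(\epsilon^{-2}\log(n/\epsilon))$ batches on every run and achieves the ratio*

$$\frac{a(1-a^\kappa)}{\kappa(2-a^d)}-O(\epsilon).$$

*If $f$ is adaptive monotone and $d=0$, the choice $a=\epsilon$ gives the ratio $1/(\kappa+1)-O(\epsilon)$ with $O(\epsilon^{-2}\log(1/\epsilon)\log(n/\epsilon))$ batches.*

For one knapsack, $a=2-\sqrt2$ gives $3-2\sqrt2-O(\epsilon)$. For one matroid, $a=1/2$ gives $1/4-O(\epsilon)$. Both classes contain cardinality constraints, so the dependence on $n$ is optimal by Theorem 12 of Esfandiari et al. (2021).

The proof rests on an exchange property.

**Lemma 7.** *Let $S\cup A\in\mathcal I$ and $z\in\mathcal P(S)$. For each $e$ with $z(e)>0$ there is a random set $A_e\subseteq A\setminus S$ such that $S\cup(A\setminus A_e)+e\in\mathcal I$, and*

$$\sum_ez(e)\Pr[o\in A_e]\le\kappa-d\quad\text{for every }o\in A.$$

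*Proof:* For a single matroid or extendible system, it suffices to treat $z=\mathbf 1_J$. In general, write $z$ as a convex combination of such vectors. Given $e$, choose a set $J\ni e$ with probability proportional to its coefficient.

For a matroid, extend $S\cup A$ and $S\cup J$ to bases $B$ and $B'$. By Brualdi (1969), there is a bijection $\theta:B'\setminus B\to B\setminus B'$ such that each $B-\theta(e)+e$ is a base. Take $A_e=\{\theta(e)\}\cap A$, or $A_e=\emptyset$ if $e\in B$. This gives the bound $1$. For $p$ matroids, take the union of the $p$ sets.

For a $p$-extendible system, fix nonnegative weights $\lambda$ on $A\setminus S$, and list its items $o_1,o_2,\dots$ by decreasing weight. Inserting $o_1,\dots,o_i$ successively into $S\cup J$ requires deleting at most $pi$ items of $J$. So $S\cup\{o_1,\dots,o_i,e\}$ is infeasible for at most $pi$ items $e\in J$.

For $e\in J$, let $i(e)$ be the first index at which this set is infeasible. If there is none, take $A_e=\emptyset$. Otherwise, extendibility gives a valid $A_e$ consisting of at most $p$ items with indices at least $i(e)$. Summation by parts yields

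$$\sum_{e\in J}\lambda(A_e)\le p\sum_{e:\,i(e)\text{ exists}}\lambda(o_{i(e)})\le p^2\lambda(A\setminus S).$$

This holds for every $\lambda$. By the minimax theorem, some distribution over valid tuples $(A_e)_{e\in J}$ satisfies $\sum_e\Pr[o\in A_e]\le p^2$ for all $o$. $\square$

For the analysis, we track the part of $S^*$ that is still available to $\pi^+$. Start with $A=S^*$. Whenever $e$ is selected, replace $A$ by $A\setminus A_e$, using fresh randomness. Define

$$\rho(S)=\prod_{l=1}^d(1-c_l(S))^+,\qquad b(o)=\rho(S)\,\mathbf 1\{o\in A\}.$$

Before an overflow, the restriction of $b$ to unselected items of positive forecast is feasible for the linear program. Indeed, $S\cup A\in\mathcal I$ and $\rho(S)c_l(S^*)\le1-c_l(S)$. After an overflow, $b=0$.

Selecting $e$ lowers $\rho$ by at most $\sum_lc_l(e)\prod_{l'\ne l}(1-c_{l'}(S))$. So one step lowers $\rho$ by at most $d\delta\rho$ in expectation. With Lemma 7, this gives

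$$\mathbb E[\text{decrease of }b(o)\text{ in one step}\mid\Phi,\text{ the past}]\le\kappa\delta\,b(o).\tag{5}$$

Let $b_i$ be the value of $b$ after phase $i$, and define

$$f_i=\mathbb Ef(S_{iR},\Phi),\qquad g_i=\mathbb Ef(S_{iR}\cup S^*,\Phi),$$

$$u_i(o)=\Delta(o\mid\Phi_{S_{iR}\cup S^*_{<o}}),\qquad W_i=\mathbb E\sum_{o\in S^*}b_i(o)u_i(o)^+.$$

The sequence $f_i$ is nondecreasing, and $f_P\le f_{avg}(\pi^-)+M\le2\,\mathrm{OPT}$. By Lemma 2, the errors $\eta_i=\mathbb E\sum_e\xi_i(e)$ sum to at most $3\epsilon\,\mathrm{OPT}$.

**Lemma 8.** *In both settings of Theorem 4, every phase $i$ satisfies*

$$(1+\epsilon)(f_i-f_{i-1})\ge\epsilon(W_i-\eta_i),\tag{6}$$

$$W_i\ge g_i-(\kappa+1)f_i-O(\epsilon)\mathrm{OPT}.\tag{7}$$

*Proof:* The vector $b$ never increases, and positive parts of forecasts do not increase within a batch. So in every step of a batch $t$ of phase $i$, the linear program has value at least $\sum_ob_i(o)Y_t(o)^+$. After an overflow this sum is zero. Since $n\delta=\epsilon/R$,

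$$f_i-f_{i-1}\ge\frac\epsilon R\,\mathbb E\sum_{o\in S^*}b_i(o)\sum_{t\text{ in phase }i}Y_t(o)^+.$$

Now (6) follows from the definition of $\xi_i$, together with $u_i(o)^+\le X_{iR}(o)^+$ and $b_i\le1$.

For (7), write $1=b_i(o)+\sum_{j=1}^i(b_{j-1}(o)-b_j(o))$ for $o\in S^*$. We have $u_i(o)^+\le u_{j-1}(o)^+$, and the latter is determined by $\Phi$ and the history before phase $j$. Thus (5) gives

$$\mathbb E\sum_{o\in S^*}u_i(o)^+\le W_i+\kappa\epsilon\sum_{j=0}^{i-1}W_j.\tag{8}$$

The optimal policy may select items of negative marginal, so $W_0$ needs separate treatment. Let $N=\mathbb E\sum_{o\in S^*}u_0(o)^-$. By Lemma 1(c), $W_0\le\mathrm{OPT}+N$.

In the monotone setting, $N=0$. In the general setting, each item is selected with probability at most $P\epsilon\le\ln2<3/4$, conditional on $\Phi$. An unselected item has $u_i(o)^-\ge u_0(o)^-$, and $u_0(o)$ depends only on $\Phi$. In both settings, Lemma 1(c) therefore gives

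$$\mathbb E\sum_{o\in S^*}u_i(o)^+\ge g_i-f_i+N/4.$$

Since $\kappa\epsilon\le1/4$, the term $N/4$ absorbs the term $\kappa\epsilon N$ from (8). Finally, summing (6) gives $\epsilon\sum_{j=1}^{i-1}W_j\le f_i+O(\epsilon)\mathrm{OPT}$. Substituting into (8) proves (7). $\square$

*Proof of Theorem 4:* The number of batches is at most $PR$. We bound $g_i$ by the argument of Tang (2021a, Lemma 1). Condition on the coins used before a step and on $\psi'=\Phi_{S\cup S^*}$. By Lemma 1(b), the step changes the expected utility of $S\cup S^*$ by

$$\delta\sum_ez(e)\Delta(e\mid\psi')\ge-\delta\,\mathbb E[f(S\cup S^*,\Phi)\mid\Phi\sim\psi'].$$

Hence $g_i\ge(1-\delta)^{inR}\,\mathrm{OPT}\ge(\exp(-i\epsilon)-O(\epsilon))\mathrm{OPT}$. Lemma 8 now gives

$$(1+(\kappa+1)\epsilon)f_i\ge f_{i-1}+\epsilon\,(\exp(-i\epsilon)-O(\epsilon))\,\mathrm{OPT}.$$

Unroll this recurrence. The weights $\epsilon(1+(\kappa+1)\epsilon)^{-j}$, for $j\ge1$, sum to at most $1$, and each is at least $\epsilon\exp(-(\kappa+1)\epsilon j)$. Comparing the resulting sum with an integral,

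$$\frac{f_P}{\mathrm{OPT}}\ge\int_0^T\exp\big(-(\kappa+1)(T-t)-t\big)\,dt-O(\epsilon)=\frac{a(1-a^\kappa)}{\kappa}-O(\epsilon).$$

At termination, $\mathbb E\rho\ge(1-d\delta)^{PnR}\ge a^d-O(\epsilon)$. An overflow makes $\rho=0$, so it has probability at most $1-a^d+O(\epsilon)$. The overflowing item has forecast at most $M$, and the best singleton has expected utility at least $M$. Therefore

$$f_{avg}(\pi^r)\ge\frac{f_{avg}(\pi^-)+(1-a^d)M}{2-a^d}\ge\frac{f_P-O(\epsilon)\mathrm{OPT}}{2-a^d},$$

which proves the first claim.

In the monotone setting with $d=0$, we have $\pi^r=\pi^+$ and $g_i\ge\mathrm{OPT}$. The same recurrence gives the ratio $(1-a^{\kappa+1})/(\kappa+1)-O(\epsilon)$. Taking $a=\epsilon$ proves the second claim. $\square$

## 6. Conclusion

The batch query complexity of constant-factor adaptive submodular maximization is $\Theta(\log n)$ for knapsacks, matroid intersections and $p$-extendible systems. For $p$-systems with any fixed $p>1$ and $\log^2n\le k\le n$, it is $\Theta(\log n\log k)$. Monotonicity changes neither answer. We have not determined the optimal dependence on $\epsilon$, or the best non-monotone ratios attainable with these numbers of batches.
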